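# Forwarding Hop-Bounded Flows with Few Header Bits: A Timetable Approach

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Algorithms for multicommodity flow with a hop bound $L$ determine how much of each commodity crosses each link. These totals do not tell a router how to forward packets without violating the bound. The usual remedy is to index the forwarding tables by the number of hops left, at a cost of $L+1$ entries per commodity and about $\log L$ header bits. We ask how much of this counter is needed. Routers may split traffic at random, capacities bound expected loads, and every packet must arrive within $L$ hops.

- *Upper bound*: in every directed network, $\mathrm{poly}(\log L,1/\epsilon)$ entries per router and commodity suffice to carry a $1-\epsilon$ fraction of any hop-bounded flow. The bound does not depend on the size of the network.
- *Lower bound*: in some networks, $b$ entries carry only an $O(b/\log L)$ fraction of the optimum.

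For large $L$ and $\epsilon\le 1/2$, we determine the worst-case header size to be $\Theta(\min\{\log L,\ \log\log L+\log(1/\epsilon)\})$ bits, not counting the name of the commodity. The tables are computed centrally in polynomial time, using a dual solution that plays the role of a passive monitoring plan.

**Keywords:** length-bounded flows, forwarding tables, packet headers, time-expanded networks

## 1. INTRODUCTION

Awerbuch and Khandekar [3] studied maximum multicommodity flow along paths of at most $L$ hops, together with its dual, passive flow monitoring. Their model is motivated by networks in which routers choose the next hop and packets do not carry their routes. Their algorithm uses $\tilde O(kL)$ space per router for $k$ commodities. It ends with each link $e$ knowing the total flow $f_i(e)$ of each commodity $i$.

Suppose that the routers now have to forward this flow. Consider $r\ge2$ stages in series, each with a one-hop route of capacity $1/r$ and a two-hop route of capacity 1, and let $L=2r-1$. One unit of flow is feasible, with every packet taking exactly one short route. If routers split traffic in proportion to the totals, a fraction $(1-1/r)^r$ of the packets is late. If packets carry no state and none may be late, some stage must give up its long route, and the throughput falls to $2/(L+1)$.

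So a packet must remember something about its past. Remembering its hop count is always enough. We determine how much less it can remember.

### 1.1 The Forwarding Model

The network is a directed graph $G=(V,E)$ with capacities $c_e$. Commodity $i$ has a source $s_i$, a sink $t_i\ne s_i$, and a profit $d_i>0$. As in [3], paths may repeat vertices and edges, and repetitions count towards lengths and loads. Let $\mathcal P_i$ be the set of $s_i$-$t_i$ paths of at most $L$ hops. The flow problem is

$$\max\sum_i d_i\sum_{p\in\mathcal P_i}f_p\qquad\text{s.t.}\qquad \sum_i f_i(e)\le c_e\ \ \forall e,\qquad f\ge0, \tag{1}$$

where $f_i(e)$ is the load of commodity $i$ on $e$. We write $|f|$ for the value of a single-commodity flow.

In a *scheme with $b$ labels*, a packet carries its commodity and a label from $\{1,\dots,b\}$. Each source injects packets at some rate, with some distribution of labels. A router either delivers the packet, if it is the sink, or chooses an outgoing link and a new label. The choice is drawn from a distribution that depends only on the router, the commodity and the current label. Expected loads must respect the capacities. The scheme is *safe* if every packet is delivered within $L$ hops with probability one.

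**Complexity measures.**

- The *throughput* of a commodity is the rate at which it is delivered.
- The *table size* is $b$. For each commodity, a link stores $b$ probabilities and $b$ new labels.
- The *header size* is $\lceil\log_2 b\rceil$ bits.

### 1.2 The Timetable Problem

Fix one commodity with source $s$ and sink $t$. We allow lengths $\ell_e>0$; hop counts are the case $\ell_e=1$.

A *timetable with deadline $H$* gives each vertex a finite set $T_v\subseteq[0,H]$ of permitted values for the time left. Its *size* is $\max_v|T_v|$. A path $v_0,\dots,v_q$ *follows* the timetable if there are $\tau_j\in T_{v_j}$ such that

$$\tau_{j-1}\ \ge\ \ell_{(v_{j-1},v_j)}+\tau_j\qquad(1\le j\le q).$$

Such a path has length at most $H$. A flow follows the timetable if all its paths do.

**Objective.** *Find a small timetable that is followed by a flow of nearly optimal value.*

REMARK 1.1. *For unit lengths, safe schemes with $b$ labels are equivalent to flows following timetables of size at most $b$ and deadline $L$.*

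Indeed, given such a flow, lift its paths to the pairs $(v,\tau)$. The lifted graph is acyclic, so proportional splitting reproduces the loads. The label is the rank of $\tau$ in $T_v$. Conversely, given a safe scheme, assign to each reachable pair of a vertex and a label the largest number of hops that a packet can still make from there. These integers form a timetable.

### 1.3 Our results

THEOREM 1.2 (MAIN). *Let $L\ge4$ and $0<\epsilon\le1/2$. For every feasible solution $f$ of (1), there is a safe scheme with the following features:*

- *Each commodity has throughput at least $1-\epsilon$ times its value in $f$.*
- *The load of commodity $i$ on link $e$ is at most $f_i(e)$.*
- *The table size is $O(\epsilon^{-14}\log^{11}(L/\epsilon))$, so the header size is $O(\log\log L+\log(1/\epsilon))$.*
- *For rational data, the scheme can be computed from the totals $f_i(e)$ in time polynomial in the input size, $L$ and $1/\epsilon$.*

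The theorem applies in particular to the totals produced by [3], once scaled to be feasible. The resulting tables occupy $\tilde O(k)$ words per link.

THEOREM 1.3. *For every $L\ge4$ there are single-commodity networks with the following properties.*

*(a) In the first, every safe scheme with $b$ labels carries at most an $8b/\log_2L$ fraction of the optimum.*

*(b) In the second, a safe scheme carrying a $1-\epsilon$ fraction needs $b\ge\min\{(L-1)/2,\ 1/(2\epsilon)-1\}$.*

The timetable $T_v=\{0,\dots,L\}$ is always optimal. Hence, for large $L$ and $\epsilon\le1/2$, the worst-case header size for a $1-\epsilon$ fraction of the optimum is

$$\Theta\big(\min\{\log L,\ \log\log L+\log(1/\epsilon)\}\big).$$

If the deadline is relaxed by a factor $1+\delta$, the dependence on $L$ disappears, even for arbitrary lengths.

THEOREM 1.4. *Let $0<\epsilon,\delta\le1/2$. Consider one commodity and arbitrary positive lengths, and let $\mathrm{OPT}$ be the maximum flow along paths of length at most $L$. Some timetable with deadline $(1+\delta)L$ and size $O(\epsilon^{-14}\log^{11}(1/(\epsilon\delta)))$ is followed by a feasible flow of value at least $(1-\epsilon)\mathrm{OPT}$. In the worst case, size $\Omega(\log(1/\delta))$ is necessary, even for $\epsilon=1/2$.*

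Finally, a header of constant size is insufficient even without safety. Suppose that routers may discard packets, and that a packet not delivered within $L$ hops vanishes and uses no further capacity.

THEOREM 1.5. *Fix $\alpha\in(0,1]$. For every large $L$ there is a single-commodity network in which any such scheme needs $\Omega_\alpha(\log\log L)$ labels to deliver an $\alpha$ fraction of the optimum within $L$ hops.*

| Method | Deadline | Table size | Header bits |
|---|---|---|---|
| Splitting by the totals $f_i(e)$ | may be missed | $1$ | $0$ |
| Indexing by time, as in [8, 12] | $L$ | $O(L)$ | $O(\log L)$ |
| This paper, upper bound | $L$ | $O(\log^{11}L)$ | $O(\log\log L)$ |
| This paper, lower bound | $L$ | $\Omega(\log L)$ | $\Omega(\log\log L)$ |
| This paper, relaxed deadline | $(1+\delta)L$ | $\log^{\Theta(1)}(1/\delta)$ | $\Theta(\log\log(1/\delta))$ |

**Figure 1:** Forwarding a $1-\epsilon$ fraction of an $L$-hop flow, for fixed $\epsilon\le1/2$.

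The improvement is asymptotic. We have not optimized the exponents, and our tables are smaller than $L+1$ only for very large $L$. We leave open the exact exponent, a fast distributed construction, and the exact header size when packets may be lost.

### 1.4 Existing work

**Length-bounded flows.** The difference between edge totals and length-bounded path flows is discussed by Baier et al. [4]. Haeupler, Hershkowitz and Saranurak [8] give distributed algorithms whose output specifies a value for every link and every remaining length. Tsanikidis and Ghaderi [12] forward packets with deadlines using variables indexed by age. Nakibly, Cohen and Katzir [11] study how to decompose a flow while using few forwarding resources. We know of no earlier bound sublinear in $L$ on the number of labels needed for near-optimal safe forwarding in general networks.

**Sparse time expansions.** A timetable selects a few copies of each vertex in the time-expanded network of Ford and Fulkerson [7]. Uniform rounding of time, as used by Hassin [9] for paths and by Fleischer and Skutella [6] for flows over time, relaxes a budget and leaves a number of levels polynomial in $|V|$. Dynamic discretization discovery [5, 13] chooses different time points at different vertices, and refines relaxations until they are exact. Our timetables are restrictions of the problem, and their size is bounded in advance.

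**Random clocks.** Counting with few states by random ticks goes back to Morris [10]. Ashvinkumar [2] uses Poisson clocks to approximate restricted shortest paths in near-linear time, and our counter in Section 2.1 is a clock of that kind. Such a clock is correct only with high probability. In the streaming setting this is unavoidable, since deterministic approximate counting needs logarithmically many bits even with a timer [1].

Our main technical step turns the random clock into a guarantee for every packet, while preserving link loads. It relies on the freedom to recombine flow paths. The sorting lemma used for this is a form of the classical optimality conditions for minimum-cost flow, in the spirit of [7].

## 2. TIMETABLES FOR FLOWS WITH A COMMON SLACK

We consider one commodity and scale lengths so that the deadline is 1. The *slack* of a path $p$ is $1-\ell(p)$. This section treats a flow whose paths have nearly equal slack, under the assumption that any path with more slack is monitored noticeably more heavily. Section 3 reduces the general case to this one.

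Fix $0<\epsilon,\delta\le1/2$ and put $\Lambda=\ln(1/(\epsilon\delta))$. Let

$$\Delta_a=(1+\epsilon)^a\frac{\delta}{1+\delta},\qquad A=\min\{a:\Delta_a\ge1\}=O(\Lambda/\epsilon),\qquad \eta=\epsilon/A .$$

LEMMA 2.1. *Let $\delta/2\le\Delta<1$, $D=\epsilon\Delta$, $\ell_0=1-\Delta-D$ and $1\le w\le2$. Suppose that weights $x_e\in[0,2]$ and a flow $f$ satisfy:*

*(i) every path $p$ of $f$ has $x(p)=w$ and $\ell(p)\le\ell_0+D$;*

*(ii) every $s$-$t$ path $p$ with $x(p)<w+\eta$ has $\ell(p)\ge\ell_0$.*

*Then some timetable with deadline 1 and size $O(\Lambda^{10}/\epsilon^{13})$ is followed by a flow of value at least $(1-15\epsilon)|f|$ whose loads are at most those of $f$.*

The proof has three steps.

1. We run monitors at frequencies proportional to $x$, and divide the flow into layers according to how often a packet has been probed.
2. We sort each layer into a few *lines*. On a line, elapsed time can be read off from the current vertex with little error.
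3. We reconnect the lines so that a typical packet changes line only a few times. Its time then needs rounding only at these changes.

### 2.1 Counting probes

Scale $f$ to have value 1. For a large absolute constant $C_0$, set

$$\lambda=\lceil C_0\Lambda/\eta^2\rceil,\qquad y_e=\lambda x_e,\qquad W=\lambda w,\qquad\theta=\lambda\eta/4,\qquad J=\lceil W+\theta\rceil .$$

Then $J=O(\Lambda^3/\epsilon^4)$, $J+\theta\le3\lambda$ and $\theta>3$. In particular,

$$J+2\theta+2<W+4\theta=\lambda(w+\eta). \tag{2}$$

Since $\theta^2/(2(J+\theta))\ge C_0\Lambda/96$ and $D\ge e^{-\Lambda}/2$, we can choose $C_0$ so that

$$\xi:=(J+1)^2\exp\Big(-\frac{\theta^2}{2(J+\theta)}\Big)\le\frac D{10}.$$

Subdivide each edge, sharing $\ell_e$ and $y_e$ equally among the pieces, so that $y_e\le1$ everywhere. A timetable for the subdivided graph restricts to one for the original graph.

A *probed walk* is a random process that starts at $s$ with a counter equal to $J$. Whenever it crosses an edge $e$, it is probed with probability $y_e$, conditional on the whole past and on the choice of $e$. A probe decreases the counter by one. Between crossings, the walk may decrease its counter by one voluntarily, any number of times, or it may stop. If the counter reaches $-1$, the walk stops and is *exhausted*.

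A run is *regular* if, between any two moments with counter values $j\ge j'\ge0$, it covers $y$-length at most $j-j'+\theta$.

LEMMA 2.2. *Every probed walk is regular with probability at least $1-\xi$.*

PROOF. Fix $j\ge j'$, and let $d=j-j'$ and $\gamma=\theta/(d+\theta)$. Let $Y$ and $N$ be the $y$-length covered and the number of probes received since the counter first equalled $j$. We have
$$1-y_e(1-e^{-\gamma})\le\exp(-y_e(1-e^{-\gamma})),$$
so $\exp((1-e^{-\gamma})Y-\gamma N)$ is a nonnegative supermartingale starting at 1.

A violation for $(j,j')$ gives a moment with $Y>d+\theta$ and $N\le d$. At that moment the supermartingale is at least
$$\exp\big((\gamma-\gamma^2/2)(d+\theta)-\gamma d\big)=\exp\big(\theta^2/(2(d+\theta))\big).$$
The maximal inequality and a union bound over the pairs $(j,j')$ finish the proof. □

For $\beta\ge0$, let $B(v,\beta)$ be the minimum of 1 and the lengths of all $v$-$t$ paths $p$ with $y(p)\le\beta$. This function is nonincreasing in $\beta$. For each edge $e=(u,v)$ it satisfies

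$$B(u,\beta+y_e)\le\ell_e+B(v,\beta). \tag{3}$$

LEMMA 2.3. *Consider a regular run of total length $\ell$ that stops at $t$ and is not exhausted. Suppose that at some moment it is at $v$, has counter $j$, and has covered length $\ell_{\rm past}$. Then*

$$\ell_0\le\ell_{\rm past}+B(v,\beta)\le\ell\qquad\text{for all }\beta\in[j+\theta,\,j+\theta+2].$$

*In particular, $\ell\ge\ell_0$.*

PROOF. The rest of the run has $y$-length at most $j+\theta$, which gives the upper bound. The lower bound is clear if $B(v,\beta)=1$. Otherwise, append a path attaining $B(v,\beta)$ to the part already covered. The result has $y$-length at most $(J-j+\theta)+\beta$. By (2) and (ii), its length is at least $\ell_0$. □

The *reference walk* draws a path from $f$ and follows it, with no voluntary decreases. Its expected number of probes along the whole path is $W$. By the Chernoff bound, it is exhausted with probability at most $\exp(-\theta^2/(2W+\theta))\le\xi$.

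For $0\le j\le J$, let $f_j(e)$ be the expected number of crossings of $e$ that the reference walk begins with counter $j$. We call $f_j$ *layer $j$*. Note that $\sum_jf_j(e)\le f(e)$. Define potentials and reduced lengths by

$$\pi_j(v)=\int_{j+\theta}^{j+\theta+1}B(v,\beta)\,d\beta,\qquad r_j(e)=\ell_e+\pi_j(v)-\pi_j(u)\quad\text{for }e=(u,v).$$

LEMMA 2.4. $\ \sum_j\sum_e f_j(e)\,|r_j(e)|\le5JD$.

PROOF. Take a regular run of the reference walk that is not exhausted. By (i), the quantity in Lemma 2.3 always lies in $[\ell_0,\ell_0+D]$. If the run crosses $e=(u,v)$ from counter $j$, then (3) gives

$$r_j(e)\ge\int_{j+\theta}^{j+\theta+1}\big(B(u,\beta+y_e)-B(u,\beta)\big)\,d\beta\ \ge\ -y_e\big(B(u,j+\theta)-B(u,j+\theta+2)\big)\ \ge\ -y_eD .$$

Hence the negative parts of the reduced lengths sum to at most $WD$ over the run.

The crossings made from counter $j$ are consecutive. Their reduced lengths sum to the change in $\ell_{\rm past}+\pi_j(v)$ over this stretch. The counter is $j$ at the start of the stretch, and $j$ or $j-1$ at its end. Lemma 2.3 therefore applies at both ends, and the change is at most $D$. The absolute values thus sum to at most $(J+1)D+2WD\le4JD$.

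For an arbitrary run, we use only $0\le B\le1$ and $\ell\le1$. The same calculation gives at most $1+(J+1)+2W\le5J$. Runs that are irregular or exhausted have probability at most $2\xi\le D/5$, so they contribute at most $JD$. □

### 2.2 Sorting a layer into lines

In the next lemma, a flow is a nonnegative function on edges that is conserved at every vertex except two terminals $S$ and $S'$. No edge enters $S$ or leaves $S'$.

LEMMA 2.5 (SORTING). *Let the edges have real costs $r$ such that every cycle has positive cost and every $S$-$S'$ path has cost at least $\mu_0$. Let $\mu_0<\mu_1<\dots<\mu_q$. Every flow $g$ is a sum of flows $g_1+\dots+g_q+z$ such that:*

- *the support of $g_i$ is acyclic, and every $S$-$S'$ path in it has cost in $[\mu_{i-1},\mu_i]$;*
- *every $S$-$S'$ path in the support of $z$ has cost at least $\mu_q$.*

PROOF. Put $z_0=g$. Let $g_i$ minimize $\sum_eg'(e)r(e)-\mu_i|g'|$ over flows $0\le g'\le z_{i-1}$, and put $z_i=z_{i-1}-g_i$.

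A small amount of flow can be removed along any cycle or $S$-$S'$ path in the support of $g_i$. By optimality, there is no such cycle, and every such path costs at most $\mu_i$. A small amount can be added along any $S$-$S'$ path in the support of $z_i$, so every such path costs at least $\mu_i$. Since $g_i\le z_{i-1}$, taking $z=z_q$ proves the lemma. □

We apply this to each layer, with costs $r_j$. Add terminals $S,S'$ and edges $(S,u)$ and $(v,S')$ of cost zero. On these edges put the probability that the reference walk's stretch in layer $j$ starts at $u$, or ends at $v$, respectively. This makes $f_j$ a flow of value at most 1. The cost of a cycle equals its length, and every $S$-$S'$ path costs at least $-1$. From now on, sums over $e$ exclude the added edges.

Take $\mu_0=-1$ and $\mu_q=5J$. As intermediate thresholds, take all numbers $\pm D((1+1/J)^n-1)$, $n=0,1,\dots$, that lie between them. Then $q=O(J\log(J/D))=O(J\Lambda)$, and

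$$\mu_i-\mu_{i-1}\le(|\mu|+D)/J\qquad\text{for all }\mu\in[\mu_{i-1},\mu_i]. \tag{4}$$

We obtain $f_j=\sum_ig_{ji}+z_j$, and call the flows $g_{ji}$ *lines*.

For $v$ in the support of $g_{ji}$, let $\rho_{ji}(v)$ be the largest cost of a $v$-$S'$ path in that support. Define the *clock* of the line, and the *waste* of an edge $e=(u,v)$ of the line, by

$$\phi_{ji}(v)=\pi_j(v)+\rho_{ji}(v),\qquad \omega_{ji}(e)=\phi_{ji}(u)-\phi_{ji}(v)-\ell_e .$$

The waste equals $\rho_{ji}(u)-r_j(e)-\rho_{ji}(v)$, so it is nonnegative.

LEMMA 2.6. $\ \sum_j|z_j|\le D$ *and* $\sum_{j,i}\sum_eg_{ji}(e)\,\omega_{ji}(e)\le7D$.

PROOF. Decomposing $z_j$ into paths and cycles gives
$$5J|z_j|\le\sum_ez_j(e)r_j(e)\le\sum_ef_j(e)|r_j(e)|.$$
The first bound now follows from Lemma 2.4.

Next, decompose $g_{ji}$ into paths $S,u,\dots,v,S'$. On such a path of cost $\mu$, we have $\rho_{ji}(u)\le\mu_i$ and $\rho_{ji}(v)\ge0$. By (4), its total waste is
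$$\rho_{ji}(u)-\rho_{ji}(v)-\mu\le\mu_i-\mu\le(|\mu|+D)/J.$$
Summing over all paths and lines, Lemma 2.4 gives at most $(5JD+(J+1)D)/J\le7D$. □

The remainders $z_j$ have small value, but they may carry large loads on cycles and long paths. We will remove them and replace their probes by voluntary decreases of the counter.

### 2.3 Proof of Lemma 2.1

**Reconnecting the lines.** We build an auxiliary network with *stations* $[v,j]$ and *line nodes* $[v,j,i]$. Stations $[v,-1]$ are dead ends. One unit enters at $[s,J]$. For $0\le j\le J$ there are four kinds of moves.

1. *Crossing.* For $e=(u,v)$, an amount $g_{ji}(e)$ leaves $[u,j,i]$ and crosses $e$. A fraction $y_e$ of it goes to $[v,j-1]$, and the rest goes to $[v,j,i]$.
2. *Voluntary decrease.* An amount $\sum_{e\text{ into }v}y_ez_j(e)$ moves from $[v,j]$ to $[v,j-1]$.
3. *Boarding or leaving.* Let
$$m_{ji}(v)=\sum_{e\text{ out of }v}g_{ji}(e)-\sum_{e\text{ into }v}(1-y_e)g_{ji}(e).$$
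If this is positive, that amount *boards*, moving from $[v,j]$ to $[v,j,i]$. Otherwise, $-m_{ji}(v)$ moves in the opposite direction.
4. *Delivery.* An amount $a_j$ is delivered from $[t,j]$, where $a_j$ is the probability that the reference walk completes its path with counter $j$.

Every line node is balanced. For the stations, put $f_{J+1}=0$. Conservation for the reference walk says that

$$\mathbf 1_{v=s,\,j=J}+\sum_{e\text{ into }v}\big(y_ef_{j+1}(e)+(1-y_e)f_j(e)\big)=\sum_{e\text{ out of }v}f_j(e)+a_j\mathbf 1_{v=t}.$$

Substitute this identity and $\sum_ig_{ji}=f_j-z_j$ into the balance at $[v,j]$. The inflow minus the outflow is

$$\sum_{e\text{ out of }v}z_j(e)-\sum_{e\text{ into }v}z_j(e)\ \le\ z_j(S,v).$$

Wherever this surplus is positive, add a move that discards it. Now the outflow is at least the inflow at every node other than a dead end.

Start a packet at $[s,J]$ and let it choose moves in proportion to their amounts. On a crossing of $e$, it goes to the station with probability $y_e$. This is a probed walk, with the index $j$ as its counter.

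The expected number of uses of any move is at most its amount. To see this, use induction on a bound on the number of steps. The expected number of visits to a node is at most its inflow, hence at most its outflow. In particular, the walk stops with probability one. We also obtain the following bounds.

- The expected load on $e$ is at most $\sum_jf_j(e)\le f(e)$. Hence the expected length is at most $\ell_0+D$.
- By Lemma 2.6, the packet is discarded with probability at most $D$, and its expected total waste is at most $7D$.
- It is exhausted with probability at most $\sum_ey_ef_0(e)\le\xi$.
- We have $m_{ji}(v)\le g_{ji}(S,v)+\sum_{e\text{ into }v}y_eg_{ji}(e)$. Hence the expected number of boardings is at most $(J+1)+W\le3J$.

**Selecting the good runs.** Let $\Gamma$ be the event that the packet is delivered and its run is regular. By Lemma 2.2, $\Pr[\neg\Gamma]\le D+2\xi\le2D$. Let $\ell$ be the length of the run. On $\Gamma$ we have $\ell\ge\ell_0$, by Lemma 2.3. Moreover,

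$$\mathbb E[(\ell-\ell_0)\mathbf 1_\Gamma]\le\ell_0+D-\ell_0\Pr[\Gamma]\le3D .$$

Put $h=D/J$ and

$$Z=(\ell-\ell_0)+(\text{total waste})+h\cdot(\text{number of boardings}).$$

Then $Z\ge0$ on $\Gamma$, and $\mathbb E[Z\mathbf 1_\Gamma]\le13D$. Call a run *good* if $\Gamma$ holds and $Z\le\Delta$. By Markov's inequality, a run is good with probability at least $1-2D-13\epsilon\ge1-15\epsilon$.

Weight each path by the probability that it is produced by a good run. This gives a flow with the required value and loads.

**The timetable.** Define

$$T_v=[0,1]\cap\bigcup_{j,i}\Big(\big(\phi_{ji}(v)+h\mathbb Z\big)\cap\big[\pi_j(v),\,\pi_j(v)+\Delta\big]\Big), \tag{5}$$

where the union is over lines through $v$, and add 0 to $T_t$. The size is at most
$$(J+1)\,q\,(\Delta/h+1)+1=O(J^3\Lambda/\epsilon)=O(\Lambda^{10}/\epsilon^{13}).$$

It remains to show that every good run follows this timetable. The run is a sequence of *rides*, each starting with a boarding and staying on one line. We assign times backwards, starting with 0 at the final vertex.

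Consider a ride on line $g_{ji}$ whose last vertex $v^*$ has already received time $\tau^*$. Let $n$ be the least integer with $\phi_{ji}(v^*)+nh\ge\tau^*$. Give every earlier vertex $v$ of the ride the time $\phi_{ji}(v)+nh$. Since waste is nonnegative, the time drops by at least $\ell_e$ along each edge $e$. Over the whole ride, it drops by at most the length plus the waste plus $h$.

Suppose that the packet departs from $v$ on line $g_{ji}$, having covered length $\ell_{\rm past}$. The time $\tau$ assigned to this departure satisfies

$$\ell-\ell_{\rm past}\ \le\ \tau\ \le\ \ell_0+Z-\ell_{\rm past}\ \le\ \ell_0+\Delta-\ell_{\rm past}.$$

Thus $0\le\tau\le1$. Lemma 2.3 also gives $\ell_0-\ell_{\rm past}\le\pi_j(v)\le\ell-\ell_{\rm past}$. Therefore $\pi_j(v)\le\tau\le\pi_j(v)+\Delta$, and so $\tau\in T_v$. This proves Lemma 2.1. □

## 3. TIMETABLES FOR THE MAXIMUM MULTICOMMODITY FLOW

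We obtain the hypotheses of Lemma 2.1 by paying a small bonus for slack. The bonus grows logarithmically with the slack, so it changes the objective very little.

**Proof of the upper bound in Theorem 1.4.** Scale lengths so that $(1+\delta)L=1$. The paths of length at most $L$ are those with slack at least $\Delta_0$. There are finitely many of them. Such a path has *rank* $a$ if its slack lies in $[\Delta_a,\Delta_{a+1})$, so $0\le a<A$.

Over these paths, consider the packing program and its dual monitoring program:

$$\max\sum_p\big(1+\eta\,\mathrm{rank}(p)\big)f_p\quad\text{s.t.}\quad f(e)\le c_e,\ \ f\ge0; \tag{6}$$

$$\min\sum_ec_ex_e\quad\text{s.t.}\quad x(p)\ge1+\eta\,\mathrm{rank}(p),\ \ x\ge0. \tag{7}$$

Let $f$ and $x$ be optimal. All profits lie in $[1,1+\epsilon]$. Thus $|f|\ge\mathrm{OPT}/(1+\epsilon)$, and we may assume $x_e\le2$.

Let $f^a$ be the part of $f$ on paths of rank $a$. Put $\Delta=\Delta_a$ and $w=1+\eta a$, so that $\ell_0=1-\Delta_{a+1}$. By complementary slackness, every path of $f^a$ has $x(p)=w$. Its length is at most $1-\Delta=\ell_0+D$, so (i) holds. Any path shorter than $\ell_0$ has rank at least $a+1$, and hence $x(p)\ge w+\eta$ by (7). So (ii) holds as well.

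Apply Lemma 2.1 to every nonzero $f^a$. Add the resulting flows and take the union of the timetables. The size is $O(A\Lambda^{10}/\epsilon^{13})=O(\Lambda^{11}/\epsilon^{14})$. The flow is feasible and has value at least $(1-16\epsilon)\mathrm{OPT}$. Replacing $\epsilon$ by $\epsilon/16$ completes the proof. □

**Proof of Theorem 1.2.** Treat each commodity $i$ separately, using $f_i(e)$ as the capacities. Its optimum is then at least its value in $f$. Apply Theorem 1.4 with $\delta=1/(2L)$, which gives deadline $L+1/2$.

Round every entry of the timetable down to an integer. The inequality $\tau\ge1+\tau'$ is preserved, and the deadline becomes $L$. Remark 1.1 now gives a safe scheme.

For the running time, note that the profit in (6) depends only on the number of hops. So (6) and (7) can be solved through the usual time-expanded linear program, and $f$ can be decomposed into polynomially many paths. The subdivision has polynomial size, since $x_e\le2$.

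The layers $f_j$ are computed by dynamic programming along these paths. Each $B(v,\cdot)$ is a step function with $O(L)$ steps, obtained by Bellman–Ford. Sorting takes polynomially many minimum-cost flow computations, and the clocks are longest-path values in acyclic graphs. This determines (5). Finally, we maximize the flow on the pairs $(v,\tau)$ with $\tau\in T_v$, which is a linear program of polynomial size. The random walks are needed only in the analysis. □

## 4. LOWER BOUNDS

All links in this section have unit length. A *route* is a path whose interior vertices belong to no other route. An instance for one hop bound gives an instance for any larger bound, by prepending a route of large capacity to the source.

### 4.1 Safe schemes

The first construction offers savings at many scales. A small timetable can make use of only a few of them at each stage.

**Proof of Theorem 1.3(a).** Let $M=2^R$ be the largest power of two with $M^2\le L$. We build the instance for hop bound $M^2$. Take hubs $s=v_0,v_1,\dots,v_M=t$. Join each pair of consecutive hubs by:

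- a slow route with $M+1$ hops and capacity $R+1$;
- for each $p=0,\dots,R$, a fast route with $M+1-2^p$ hops and capacity $2^{-p}$.

A path meets the bound exactly when its fast routes save at least $M$ hops in total.

For each $p$, split the stages into $2^p$ groups of $M/2^p$ stages. For each group, send $2^{-p}$ units along the $p$th fast route in the stages of that group, and along the slow route elsewhere. This is feasible, so the optimum is at least $R+1>\frac12\log_2L$.

Now take a timetable of size $b$. To an entry $\tau$ at $v_z$, associate the *credit* $\tau-(M-z)(M+1)+M$. The credit is at most 0 at $s$ and at least $M$ at $t$. It cannot increase along a slow route. Along the $p$th fast route it increases by at most $2^p$.

Fix a stage. Sort the at most $2b$ distinct credits at its two hubs, and let $u_1,u_2,\dots$ be the gaps between consecutive values. An increase of at most $2^p$ spans only gaps of size at most $2^p$. Weighted by flow, the total increase of credit in this stage is therefore at most

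$$\sum_p2^{-p}\sum_{i:\,u_i\le2^p}u_i\ =\ \sum_iu_i\sum_{p:\,2^p\ge u_i}2^{-p}\ \le\ 2(2b-1).$$

There are $M$ stages, and each unit of flow must gain credit $M$. So the flow has value less than $4b$, which proves (a). □

**Proof of the lower bound in Theorem 1.4.** Use the same network with $L=M^2$ and $R+1=\lfloor\log_2(1/\delta)\rfloor$. Then $\delta L\le M/2$, so each unit of flow must still gain credit $M/2$. The value is less than $8b$, while the optimum is at least $R+1$. □

**Proof of Theorem 1.3(b).** Put $N=L-1$. Join $s$ to a hub $v$ by unit-capacity routes of $1,\dots,N$ hops, and join $v$ to $t$ in the same way. The optimum is $N$.

By Remark 1.1, a safe scheme gives a timetable with integer entries. We may assume $b\le N/2$. Within $\{1,\dots,N\}$ there is an interval $\{n+1,\dots,n+u\}$ that avoids $T_v$ and has $u\ge(N-b)/(b+1)$.

A path whose two routes have $a$ and $a'$ hops needs an entry $\tau\in T_v$ with $a'\le\tau\le N+1-a$. Hence $a'\le n$ or $a\le N-n-u$. These routes have total capacity $N-u$. It follows that $\epsilon\ge u/N\ge1/(2(b+1))$. □

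### 4.2 Schemes that may lose packets

The last construction forces an on-time packet to make jumps of many decreasing sizes. A hub must then predict the largest remaining jump from the label alone.

**Proof of Theorem 1.5.** Let $K=\lceil32/\alpha\rceil$. Let $N\ge1$ be the largest integer such that $C=4K^N$ satisfies $2^{C+1}\le L$. Then $N=\Theta_\alpha(\log\log L)$, and we may assume $L=2^{C+1}$.

The hubs are $1,\dots,C$. All the following routes have unit capacity.

- An *entry* from $s$ to each hub $c$ has $2^{c+K^N}$ hops. We give it type $N+1$.
- A *jump of type $i$*, for $0\le i\le N$, goes from $c$ to $c'=c+K^i$ whenever $c'\le C$. It has $2^{c'+K^{i-1}}$ hops if $i\ge1$, and one hop if $i=0$.
- An *exit* from each hub $c$ to $t$ has $L+1-2^{c+1}$ hops.

A path exiting at $c$ is on time exactly when it makes fewer than $2^{c+1}$ hops before its exit.

Enter at any hub up to $C/2$, make jumps of types $N,N-1,\dots,0$, and exit. If the exit is at $c$, the earlier routes have hop counts that are distinct powers of two, each at most $2^c$. So the path is on time. These paths are edge-disjoint, and the optimum is at least $C/2$.

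Conversely, after a route of type $i\ge1$, an on-time path must advance by at least $K^{i-1}$ hubs. Call a jump of type $i\ge1$ *critical* if the largest type among later jumps is $i-1$. We claim that every on-time path satisfies

$$N\le(\text{number of critical jumps})+\frac4K\,(\text{number of jumps}). \tag{8}$$

Put $i_0=N+1$. While $i_a\ge1$, let $i_{a+1}$ be the largest type occurring after the last route of type $i_a$. This sequence decreases strictly to 0. Its differences $n_a=i_a-i_{a+1}$ sum to $N+1$.

The required advance after the last route of type $i_a$ gives

$$\sum_{\text{later jumps}}K^{\text{type}-i_{a+1}}\ \ge\ K^{n_a-1}.$$

Sum this over $a$. Each jump contributes distinct nonpositive powers of $K$, so it contributes at most 2 in total. Since $K^{n-1}\ge Kn/2$ for $n\ge2$, the differences $n_a\ge2$ sum to at most $4/K$ times the number of jumps. Each $a\ge1$ with $n_a=1$ gives a different critical jump. This proves (8).

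Fix a scheme with $b$ labels. Consider a packet at hub $c$ with label $\sigma$, and ignore expiry. Let $q_{c,\sigma}(i)$ be the probability that the largest type among its future jumps is $i$. Then $\sum_iq_{c,\sigma}(i)\le1$.

At most one unit of traffic reaches $c$ by a jump of type $i$. So on-time packets make this jump critically at rate at most $\sum_\sigma q_{c,\sigma}(i-1)$. Summing over $c$ and $i$, they make critical jumps at rate at most $Cb$. By the capacities, they make jumps of any kind at rate at most $C(N+1)\le2CN$.

By (8), the throughput is at most $Cb/N+8C/K$. Its ratio to the optimum is at most
$$2b/N+16/K\le2b/N+\alpha/2.$$
A ratio of $\alpha$ therefore requires $b\ge\alpha N/4$. □
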